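\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
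\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}

\title{Worst-Case Queue-Size Scaling for Multicast\\ Input-Queued Switches via Induced Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest achievable expected total queue size in an $n\times n$ input-queued switch
in which a packet may have up to $F$ destinations. For every fixed $F\ge 2$, we show that its
worst-case value over Bernoulli traffic of load $\rho$ is $n^{F+1-o(1)}/(1-\rho)$, as
$n\to\infty$ and $\rho\to1$ at any relative speed. The traffic considered can be served without
splitting packets, and the upper bound is attained by a policy that ignores the queues. The lower
bound holds even for policies that split packets and know the future. It also holds at fixed loads:
for every $\eta>0$ there is a $\rho<1$ at which, for all large $n$, some traffic forces a total
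queue size of $n^{F+1-\eta}$. For $F=1$, in contrast, $O(n\log n)$ is achievable at every fixed load.
The main step is a Ruzsa--Szemer\'edi construction for hypergraphs: for every $r\ge3$ and $\eta>0$,
there are $r$-partite $r$-uniform hypergraphs with parts of size $N$ that are unions of
$N^{r-1-\eta}$ edge-disjoint induced matchings, each of size linear in $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An $n\times n$ input-queued switch moves packets from $n$ inputs to $n$ outputs in discrete time.
In one time slot, an input can send one packet and an output can receive one packet. In a
\emph{multicast} switch of \emph{fanout} $F$, a packet is addressed to at most $F$ outputs, and a
single transmission can reach all of them. The usual unicast switch is the case $F=1$. There is one
queue for each input and each destination set, so about $n^{F+1}$ queues share $2n$ ports.

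The switch is a standard test case for a general question about stochastic processing networks
\cite{SWZ14}: how does the smallest achievable queue size depend on the size of the network and on
its load $\rho<1$? A policy that draws its schedules at random, without looking at the queues, keeps
$O(1/(1-\rho))$ packets \emph{per queue}. One hopes that a good policy keeps about that many packets
\emph{per port}, so that the delay hardly depends on $n$; see \cite{AW26} for this point of view.

For $F=1$, this is the conjecture of Shah, Tsitsiklis and Zhong \cite{STZ11} that the optimal total
queue size is $\Theta(n/(1-\rho))$, and there is strong evidence for it. Batching gives
$O(n\log n/(1-\rho)^2)$ \cite{NMC07}, and emulating a product-form network gives
$O(n/(1-\rho)+n^3)$ \cite{SWZ14}. Write $f=\max\{n,1/(1-\rho)\}$. For uniform rates, Xu and Zhong
\cite{XZ19}, improving on \cite{STZ16}, obtained $O(n(1-\rho)^{-4/3}\log f)$. Ameen and Wang
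\cite{AW26} have since replaced $4/3$ by any fixed exponent greater than $1$.

Xu and Zhong isolated the combinatorial fact behind these last bounds. A short batch of random
arrivals has a large \emph{lower envelope}: most of its packets can be regrouped into full matchings,
even when most queues are empty. Their queue size is set by the time needed for such a regrouping to
become possible. This suggests a question about other networks with few resources. Does the
regrouping always become possible quickly, or can the wait for it be long under every policy?

We show that two destinations per packet are enough to make the wait almost as long as it could be.
Fix $F\ge2$. If $n$ is large and $\rho$ is close enough to $1$, then there is Bernoulli traffic of load
$\rho$ under which every policy has an expected total queue size of at least
\[
\frac{n^{F+1-C/L}}{1-\rho},\qquad\text{where } L=\min\Big\{\log\frac1{1-\rho},\ \sqrt{\log n}\Big\}
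\]
and $C$ depends only on $F$. The policy that ignores the queues achieves $n^{F+1}/(1-\rho)$. Thus the
worst-case scaling is governed by the number of queues, and not by the number of ports. The load need
not approach $1$: at a suitable constant load, a switch of fanout two can require a mean delay of
$n^{1.99}$, whereas $O(\log n)$ always suffices for fanout one. Table \ref{tab:bounds} compares the two
cases.

\begin{table}[ht]
\centering
\caption{Bounds on the optimal expected total queue size. Unless stated otherwise, they refer to the
worst traffic of load $\rho$. Here $F$ and $\eta>0$ are fixed, and $n$ is large.}
\label{tab:bounds}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Fanout & Regime & Scaling & References\\
\hline
$F=1$ & fixed $\rho<1$ & $O(n\log n)$ & \cite{NMC07}\\
$F=1$ & $\rho=1-1/n$, uniform rates & $O(n^{7/3}\log n)$, $O(n^{2+\eta})$ & \cite{XZ19}, \cite{AW26}\\
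$F=1$ & $1-\rho\le n^{-2}$ & $\Theta(n/(1-\rho))$ & \cite{SWZ14}\\
\hline
$F\ge2$ & fixed $\rho<1/(F+1)$ & $O(n)$ & cf.\ \cite{Neely09}\\
$F\ge2$ & fixed $\rho\in[\rho_0(F,\eta),1)$ & at least $n^{F+1-\eta}$ & this work\\
$F\ge2$ & $\rho\to1$ at any speed & $n^{F+1-o(1)}/(1-\rho)$ & this work\\
\hline
\end{tabular}
\end{table}

Earlier negative results are of a different kind. Multicast scheduling is NP-hard \cite{AKK99}, and
some multicast traffic cannot be stabilized although it overloads no port \cite{Marsan03}. In general
interference networks, low delay cannot be achieved by computationally efficient policies, under
complexity assumptions \cite{STT11}. Our traffic lies inside the capacity region with margin $1-\rho$,
and our bound does not restrict computation.

The proof rests on a result in extremal combinatorics. A matching of a hypergraph is \emph{induced} if
its vertices span no other edge. We show that for $r\ge3$ and $\eta>0$, an $r$-partite $r$-uniform
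hypergraph with parts of size $N$ can be the union of $N^{r-1-\eta}$ edge-disjoint induced matchings of
size $\gamma N$, where $\gamma>0$ depends only on $r$ and $\eta$. The exponent $r-1$ is best possible,
since there are only $N^r$ potential edges.

For $r=2$ such objects are the graphs of Ruzsa and Szemer\'edi \cite{RS78}, whose construction uses
Behrend's sets \cite{Behrend46}. Matchings of size $N^{1-o(1)}$ can fill a nearly complete graph
\cite{AMS13}. Matchings of linear size, which we need in order to treat a constant load, are much
harder to obtain. The best construction that we know for graphs, due to Fischer et al.\ \cite{FLN02}
and refined in \cite{GKK12}, gives $N^{\Omega(1/\log\log N)}$ of them; see also \cite{FHS17}. We borrow
the sphere from Behrend, and the coloring by rounded inner products from \cite{FLN02}. The new step is to
combine these with a fact from probability theory that goes back to Simons \cite{Simons77}: three random
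variables with given laws can be coupled so that they sum to either of two different constants. Two
random variables cannot, and this is where the construction needs $r\ge3$.

Two restrictions should be kept in mind. First, the lower bound is for specially constructed arrival
rates, and says nothing about uniform multicast traffic. Second, the construction uses probabilistically
checkable proofs, so the constant load at which it begins to apply is very close to $1$.

\subsection{Organization}
Section \ref{sec:model} defines the model. Section \ref{sec:main} states the main theorem and outlines
the construction, and Section \ref{sec:prelim} collects the tools. The induced matchings are built in
Section \ref{sec:induced}, which can be read on its own. Section \ref{sec:traffic} turns them into
arrival rates, and Section \ref{sec:analysis} proves the lower bound. Section \ref{sec:discussion}
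lists some open questions.

\subsection{Notation}
Vectors are in boldface, and $[n]=\{1,\dots,n\}$. The Euclidean norm and inner product are
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Logarithms are natural unless a base is shown. For a
matching $\cM$, the set of vertices that it covers is $V(\cM)$. A \emph{formula} is a list of clauses,
possibly with repetitions, and a clause is a disjunction of Boolean literals. We write $\veps=1-\rho$,
and $r=F+1$ whenever a switch is under discussion. The constants $C,C_0,C_1,\dots$ are at least $1$ and
depend only on $r$.

\section{Multicast Input-Queued Switch Model}\label{sec:model}

The $n$ inputs and $n$ outputs are called \emph{ports}. A \emph{flow} $e$ is a set consisting of one
input and between $1$ and $F$ outputs. There are at most $n^{F+1}$ flows, and each has its own queue.
At the end of slot $\tau\in\{1,2,\dots\}$, flow $e$ receives $A_e(\tau)\in\{0,1\}$ packets. These
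variables are independent over flows and slots, and $\EE[A_e(\tau)]=\lambda_e$.

In each slot, every input may pick one of its waiting packets and transmit it to some of the
destinations that the packet has not yet reached. No output may receive two transmissions in one slot.
A packet departs once it has reached all its destinations. It is \emph{split} if this takes more than
one transmission, and is served \emph{whole} otherwise. Let $S_e(\tau)\in\{0,1\}$ be the number of
departures from flow $e$ in slot $\tau$, and let $Q_e(\tau)$ be the number of its packets present at the
start of that slot. Then $Q_e(1)=0$ and
\begin{equation}\label{eq:dyn}
Q_e(\tau+1)=Q_e(\tau)-S_e(\tau)+A_e(\tau).
\end{equation}
We write
\[
|\bQ(\tau)|=\sum_e Q_e(\tau),\qquad \bar q(T)=\frac1T\sum_{\tau=1}^T\EE|\bQ(\tau)|.
\]
A \emph{policy} is any rule for choosing feasible transmissions. It may be randomized, and it may depend
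on the rates and on all arrivals, past and future.

A \emph{schedule} is a set of pairwise disjoint flows. Let $\cS$ be the set of indicator vectors of
schedules. The flows that serve a packet whole in a given slot always form a schedule.

\begin{definition}\label{def:load}
The rate vector $\blam=(\lambda_e)$ has \emph{load} $\rho\in(0,1)$ if $\blam/\rho$ lies in the convex
hull of $\cS$, and $\max_p\sum_{e\ni p}\lambda_e=\rho$, where $p$ ranges over the ports.
\end{definition}

For $F=1$, the second condition implies the first by the Birkhoff--von Neumann theorem. For $F\ge2$ we
require both, so that the load has only one possible meaning: $\blam/\rho$ is on the boundary of the
capacity region, whether or not splitting is allowed. The quantity of interest is
\[
q^*_F(n,\rho)=\sup_{\blam\text{ of load }\rho}\ \inf_{\text{policies}}\ \limsup_{T\to\infty}\bar q(T).
\]

\section{Main Result and Construction Overview}\label{sec:main}

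\subsection{Main result}

\begin{theorem}\label{thm:main}
For every integer $F\ge2$ there is a constant $C$ with the following property. Suppose that $n$ and
$\rho\in(0,1)$ satisfy
\[
L:=\min\Big\{\log\frac1{1-\rho},\ \sqrt{\log n}\Big\}\ge C.
\]
Then the $n\times n$ switch of fanout $F$ has a rate vector of load $\rho$ under which every policy
satisfies
\begin{equation}\label{eq:main}
\liminf_{T\to\infty}\bar q(T)\ \ge\ \frac{n^{F+1-C/L}}{1-\rho}.
\end{equation}
Conversely, for every rate vector of load $\rho$, there is a policy that neither splits packets nor
uses future arrivals, and has $\bar q(T)\le n^{F+1}/(1-\rho)$ for all $T$.
\end{theorem}

The upper bound is standard (Proposition \ref{prop:upper}), and the content of the theorem is
\eqref{eq:main}. The following consequences are immediate.

\begin{corollary}\label{cor:main}
Fix $F\ge2$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are $\rho_0<1$ and $n_0$ such that
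$q^*_F(n,\rho)\ge n^{F+1-\eta}/(1-\rho)$ for all $\rho\in[\rho_0,1)$ and $n\ge n_0$.
\item[(b)] If $n\to\infty$ and $\rho\to1$, then $q^*_F(n,\rho)=n^{F+1-o(1)}/(1-\rho)$. In particular,
$q^*_2(n,1-1/n)=n^{4-o(1)}$.
\end{itemize}
\end{corollary}

The total arrival rate is at most $n$. By Little's law, part (a) therefore corresponds to a mean delay
of at least $n^{F-\eta}$. On the other hand, Proposition \ref{prop:upper} shows that the mean number of
packets per port can be kept bounded at any fixed $\rho<1/(F+1)$. So the worst-case backlog per port
passes from bounded to polynomial in $n$ strictly inside the capacity region.

\subsection{Construction overview}

The traffic has two parts. The \emph{payload} flows are the edges of $t$ induced matchings
$\cM_1,\dots,\cM_t$, each of size $h$. In the regime of Corollary \ref{cor:main}(a), $t$ is about
$n^{F-\eta}$ and $h$ is linear in $n$. Every payload flow has rate $\rho/t$.

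Taken alone, the payload need not be hard to serve, because a policy can assemble schedules from edges
of many different matchings. This is the regrouping used in \cite{XZ19}. We prevent it with $O(n)$
\emph{control} flows, which compete with the payload for ports. The control flows also use some
\emph{critical} ports, which have load $\rho$ and so can seldom be idle. They are arranged so that, when
almost all critical ports are busy, the ports left for the payload lie almost inside one set
$V(\cM_s)$. Since $\cM_s$ is induced, the payload served in that slot comes almost entirely from
$\cM_s$.

To keep up with the arrivals, a policy must then serve nearly all of one matching $\cM_s$ in a typical
slot. Two flows of the same matching thus receive nearly identical service, although their arrivals are
independent. Their queues have to absorb the difference. This forces of order $1/(1-\rho)$ packets into
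a typical one of the $th$ payload queues.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Upper Bounds.} Both parts of the next proposition follow from routine drift arguments. For
the second, compare \cite{Neely09}.

\begin{proposition}\label{prop:upper}
Let $\blam$ have load $\rho$. Each of the following is achieved, for all $T$, by a policy that neither
splits packets nor uses future arrivals:
\begin{itemize}
\item[(a)] $\bar q(T)\le n^{F+1}/(1-\rho)$;
\item[(b)] $\bar q(T)\le 3n/(1-(F+1)\rho)$, provided that $\rho<1/(F+1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) In every slot, offer service according to an independent random schedule with mean $\blam/\rho$.
Consider a flow with $\lambda_e>0$, and let $\mu_e=\lambda_e/\rho$. Given the past, the expected
increment of $Q_e^2$ is at most $-2(\mu_e-\lambda_e)Q_e+\mu_e+\lambda_e$. Summing over slots shows that
the time average of $\EE[Q_e]$ is at most $(\mu_e+\lambda_e)/(2(\mu_e-\lambda_e))\le1/(1-\rho)$.

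(b) In every slot, serve a maximal schedule among the nonempty queues. For a port $p$, let $Q_p$, $A_p$
and $S_p$ be the sums of $Q_e$, $A_e$ and $S_e$ over $e\ni p$. The increment of $\sum_pQ_p^2$ is
\[
2\sum_eQ_e\sum_{p\in e}(A_p-S_p)+\sum_p(A_p-S_p)^2 .
\]
Maximality gives $\sum_{p\in e}S_p\ge1$ whenever $Q_e>0$. Also $\EE[A_p^2]\le2$ and $S_p\le1$. So the
conditional mean of the increment is at most $-2(1-(F+1)\rho)|\bQ|+6n$. Now sum over slots.
\end{proof}

\paragraph{Anti-Concentration.}
\begin{lemma}\label{lem:anti}
Let $X$ and $X'$ be independent binomial variables with parameters $\ell$ and $p$, where $p\le1/2$ and
$\ell p\ge1/2$. Then $\EE|X-X'|\ge\sqrt{\ell p/5}$.
\end{lemma}

\begin{proof}
The difference $Z=X-X'$ is a sum of $\ell$ independent symmetric variables with values in
$\{-1,0,1\}$. Its variance is $v=2\ell p(1-p)\ge\ell p\ge1/2$, and $\EE[Z^4]\le v+3v^2\le5v^2$. By
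H\"older's inequality, $\EE|Z|\ge v^{3/2}/\EE[Z^4]^{1/2}\ge\sqrt{v/5}$.
\end{proof}

\paragraph{Assignment Testers.} We use the form of the PCP theorem known as an assignment tester, or
PCP of proximity \cite{BGHSV06,DR06}. Dinur \cite[Definition 2.8 and Section 9]{Dinur07} proves the
following. A Boolean circuit with input $\bm y$ can be transformed into a system of polynomially many
two-variable constraints, on $\bm y$ and on auxiliary variables over a fixed finite alphabet, with two
properties. Every accepted input extends to an assignment that satisfies all the constraints. Every
assignment violates a fraction of the constraints that is at least an absolute constant times the
relative Hamming distance from $\bm y$ to the set of accepted inputs.

Apply this to the circuit that compares its input with each member of a given set $\cY$. Encode the
alphabet in bits, with every bit string standing for some symbol, and write each constraint as a bounded
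number of clauses. This gives the version that we need.

\begin{theorem}[\cite{Dinur07}]\label{thm:tester}
There are absolute constants $\kappa\in(0,1]$ and $a_0,w_0\in\{1,2,\dots\}$ such that the following
holds. For every $k\ge2$ and every nonempty $\cY\subsetneq\{0,1\}^k$, there is a formula in variables
$\bm y=(y_1,\dots,y_k)$ and auxiliary variables, with at most $(k|\cY|)^{a_0}$ clauses of at most $w_0$
literals each, such that
\begin{itemize}
\item[(a)] every $\bm y\in\cY$ extends to a satisfying assignment;
\item[(b)] an assignment in which $\bm y$ has Hamming distance $\delta$ from $\cY$ violates at least a
fraction $\kappa\delta/k$ of the clauses.
\end{itemize}
\end{theorem}

\paragraph{Expanders.} The following fact is standard; see, for example, \cite[Lemma 2.1]{Dinur07}.

\begin{theorem}\label{thm:expander}
There are absolute constants $d_0$ and $\alpha>0$ such that, for every $k\ge1$, some multigraph on $k$
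vertices has maximum degree at most $d_0$, and has at least $\alpha j$ edges leaving every set of
$j\le k/2$ vertices.
\end{theorem}

\section{Induced Matchings of Hypergraphs}\label{sec:induced}

\begin{definition}\label{def:system}
Take $r$ disjoint sets of $N$ vertices, called \emph{parts}. An \emph{edge} consists of one vertex from
each part. An \emph{$(N,t,h)$-system} is a list of matchings $\cM_1,\dots,\cM_t$, each with $h\ge1$
edges, such that no edge of $\cM_s$ is contained in $V(\cM_{s'})$ when $s\neq s'$.
\end{definition}

The matchings of a system are edge-disjoint, so $th\le N^r$. Each of them is induced in their union.

\begin{theorem}\label{thm:rs}
For every $r\ge3$ there is a constant $C_0$ such that, for all integers $N\ge1$ and $B\ge2$, there is an
$(N,t,h)$-system with
\[
h\ge B^{-C_0}N,\qquad t\ge B^{-C_0}N^{\,r-1-C_0/\log B}.
\]
In particular, for every $\eta>0$ there is a $\gamma>0$ such that $h\ge\gamma N$ and
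$t\ge N^{r-1-\eta}$ are achievable for all large $N$.
\end{theorem}

The proof writes an integer vector as a sum of $r$ random pieces. Each piece must have small entropy,
and a law that does not depend on the vector. This is easy modulo $B$, and the difficulty lies in the
carries. They are handled by the next lemma. The phenomenon is due to Simons \cite{Simons77}, and an
integer example of this form appears in \cite{PRWW19}.

\begin{lemma}\label{lem:share}
There is a probability distribution $\pi$ on $\ZZ$, with entropy less than $3$ bits, that has the
following property. For each $\beta\in\{0,1\}$ there are random variables $\xi_1,\xi_2,\xi_3$, each with
law $\pi$, such that $\xi_1+\xi_2+\xi_3=\beta$.
\end{lemma}

\begin{proof}
Let $\pi(2^j)=2^{-j}/3$ for $j\ge0$, and $\pi(-2^j)=2^{-j}/3$ for $j\ge1$. The entropy of $\pi$ is
$\log_23+4/3<3$. Let $\PP(J=j)=2^{-j}$ for $j\ge1$, and consider the triples
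\[
(2^{J-1},\ 2^{J-1},\ -2^J)\qquad\text{and}\qquad(1,\ 2^J,\ -2^J).
\]
Their sums are $0$ and $1$. In both, the expected number of entries equal to $2^j$ is $2^{-j}$ for every
$j\ge0$, and the expected number equal to $-2^j$ is $2^{-j}$ for every $j\ge1$. After a uniformly random
permutation of the triple, each entry therefore has law $\pi$.
\end{proof}

\begin{remark}
There is no such lemma for two variables. If $\xi_1$ had the law of both $-\xi_2$ and $1-\xi_2$, then
its law would be invariant under a unit shift, which is impossible.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:rs}]
Set
\[
A=2^{6r(r-1)},\qquad k=\Big\lfloor\frac{\log N}{\log(AB)}\Big\rfloor,\qquad D=(r-1)k,\qquad
\cB=\{0,\dots,B-1\}.
\]
Since $B\ge2$, any constant that depends only on $r$ is at most a constant power of $B$. If $k=0$, then
$N<AB$, and a single perfect matching satisfies the theorem once $C_0$ is large. So assume $k\ge1$.

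\medskip\noindent\emph{Step 1: the index set.}
The squared norm takes at most $DB^2$ values on $\cB^D$. Hence some sphere centered at the origin contains
at least $B^D/(DB^2)$ points of $\cB^D$. The number of $\bm z\in\ZZ^D$ with $\|\bm z\|^2<D$ is at most
\[
\sum_{\bm z\in\ZZ^D}e^{D-\|\bm z\|^2}=\Big(e\sum_{j\in\ZZ}e^{-j^2}\Big)^D\le5^D .
\]
By choosing points of the sphere greedily, we obtain a set $\cC\subseteq\cB^D$ of vectors of equal norm,
with pairwise squared distances at least $D$, and of size
\[
t:=|\cC|\ \ge\ \frac{B^D}{5^DDB^2}\ \ge\ \frac{(AB)^D}{(10A)^DB^2}.
\]
We have $(AB)^D\ge(N/(AB))^{r-1}$ and $D\le(r-1)\log N/\log B$. So $t$ satisfies the bound in the theorem
when $C_0$ is large. For distinct $\bu,\bv\in\cC$, equality of the norms gives
\begin{equation}\label{eq:gap}
\langle\bv-\bu,\bv\rangle=\tfrac12\|\bv-\bu\|^2\in\Big[\frac D2,\ \frac{DB^2}2\Big].
\end{equation}
We shall construct one matching $\cM_{\bu}$ for each $\bu\in\cC$.

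\medskip\noindent\emph{Step 2: splitting an index into labels.}
A \emph{label} is a pair $(\ba,\bxi)\in\cB^k\times\ZZ^D$. Let $\omega$ be the law on labels under which
$\ba$ is uniform and $\bxi$ independently has law $\pi^{\otimes D}$.

Fix $\bu\in\cC$, and write it in $r-1$ blocks as $\bu=(\bu_2,\dots,\bu_r)$, with $\bu_i\in\cB^k$. Draw
$\ba_1$ uniformly from $\cB^k$. For $2\le i\le r$, add $\bu_i$ to it coordinatewise modulo $B$:
\[
\ba_i=\ba_1+\bu_i-B\bbeta_i\in\cB^k,\qquad\bbeta_i\in\{0,1\}^k .
\]
Given $\ba_1$, apply Lemma \ref{lem:share} independently to each coordinate of
$\bbeta=(\bbeta_2,\dots,\bbeta_r)\in\{0,1\}^D$. This yields vectors $\bxi_1,\bxi_2,\bxi_3$ with sum
$\bbeta$. For $i\ge4$, draw $\bxi_i$ independently from $\pi^{\otimes D}$. Put $X_i=(\ba_i,\bxi_i)$.

Each $\ba_i$ is uniform and is a function of $\ba_1$. Given $\ba_1$, each $\bxi_i$ has law
$\pi^{\otimes D}$, whatever the value of $\bbeta$. Hence \emph{each $X_i$ has law $\omega$, for every
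$\bu$.}

The index is nevertheless a sum of functions of the labels. Let $\ba^{(i)}\in\ZZ^D$ have $\ba$ in block
$i$ and zeros elsewhere, and define
\[
\phi_i(\ba,\bxi)=
\begin{cases}
-(\ba,\dots,\ba)+B\bxi, & i=1,\\
\ba^{(i)}+B\bxi, & i=2,3,\\
\ba^{(i)}, & i\ge4.
\end{cases}
\]
These maps do not depend on $\bu$. Since $\ba_i-\ba_1+B\bbeta_i=\bu_i$, we have
\begin{equation}\label{eq:sum}
\sum_{i=1}^r\phi_i(X_i)=\bu .
\end{equation}

\medskip\noindent\emph{Step 3: vertices.}
In each part, create $\lfloor N\omega(x)\rfloor$ vertices with label $x$, for every label $x$. Add unused
vertices to bring the size of the part to $N$. For a labeled vertex $y$ in part $i$, let $\phi(y)$ be the
value of $\phi_i$ at its label.

Call a label $x=(\ba,\bxi)$ \emph{absent} if $N\omega(x)<1$. Since $N\ge(AB)^k=2^{6rD}B^k$, an absent
label has $-\log_2\pi^{\otimes D}(\bxi)>6rD$. The mean of this quantity under $\omega$ is less than $3D$.
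By Markov's inequality, the absent labels have total probability at most $1/(2r)$.

Define a random edge for $\bu$ as follows. Generate $X_1,\dots,X_r$. If none is absent, choose in each
part $i$ a uniformly random vertex with label $X_i$. Otherwise, produce no edge. An edge is produced with
probability at least $1/2$. A given vertex with label $x$ belongs to it with probability at most
\begin{equation}\label{eq:vertexload}
\frac{\omega(x)}{\lfloor N\omega(x)\rfloor}\le\frac2N .
\end{equation}

\medskip\noindent\emph{Step 4: the matchings.}
Let $\Delta=D/(2r)$ and $K=r(B^2+1)$. For $\bu\in\cC$, color the labeled vertices by
\[
\chi_{\bu}(y)=\Big\lfloor\frac{\langle\phi(y),\bu\rangle}{\Delta}\Big\rfloor\bmod K .
\]
An edge has one of $K^r$ color patterns under $\chi_{\bu}$. Some pattern is taken by the random edge for
$\bu$ with probability at least $1/(2K^r)$. Let $\cH_{\bu}$ be the set of edges that have this pattern and
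are produced with positive probability.

Let $\cM$ be a maximal matching in $\cH_{\bu}$. Every edge of $\cH_{\bu}$ meets $V(\cM)$, so
\eqref{eq:vertexload} gives $1/(2K^r)\le r|\cM|\cdot2/N$. We can therefore let $\cM_{\bu}$ consist of
exactly
\[
h=\Big\lceil\frac N{4rK^r}\Big\rceil
\]
edges of $\cM$. Note that $h\ge B^{-C_0}N$ when $C_0$ is large.

\medskip\noindent\emph{Step 5: the matchings are induced.}
Suppose that $\bu\ne\bv$, and that an edge $(y_1,\dots,y_r)$ of $\cM_{\bu}$ is contained in
$V(\cM_{\bv})$. Let $(y_1',\dots,y_r')$ be any edge of $\cM_{\bv}$. All vertices of $V(\cM_{\bv})$ in part
$i$ have the same color under $\chi_{\bv}$, so $\chi_{\bv}(y_i)=\chi_{\bv}(y_i')$. It follows that
$\langle\phi(y_i')-\phi(y_i),\bv\rangle$ is at distance less than $\Delta$ from an integer multiple of
$K\Delta$.

Sum over $i$ and use \eqref{eq:sum} for both edges. We find that $\langle\bv-\bu,\bv\rangle$ is at
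distance less than $r\Delta=D/2$ from an integer multiple of $K\Delta=DB^2/2+D/2$. This contradicts
\eqref{eq:gap}, so the matchings form an $(N,t,h)$-system.

The last assertion of the theorem follows by fixing $B$ with $C_0/\log B\le\eta/2$.
\end{proof}

\section{Traffic Description}\label{sec:traffic}

Fix $F\ge2$, and let $r=F+1$. We first describe the sets $V(\cM_s)$ by a formula of linear size. We then
represent that formula by flows.

\subsection{A locally testable system}

Theorem \ref{thm:tester} gives a formula of polynomial size, which is too large to fit in the switch. We
avoid this loss by testing a small system and using a power of it as the payload.

\begin{lemma}\label{lem:testable}
There are positive integers $m$, $b$ and $C_1$, depending only on $r$, with the following property. Let
$N_1\ge2$ and $B\ge2$ be integers, and let $N=N_1^m$. Then there is an $(N,t,h)$-system
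$\cM_1,\dots,\cM_t$ with
\begin{equation}\label{eq:th}
h\ge B^{-C_1}N,\qquad t\ge B^{-C_1}N^{\,r-1-C_1/\log B},
\end{equation}
and a formula $\Phi$ with at most $C_1N$ variables and at most $C_1N$ clauses, in which every variable
occurs fewer than $b$ times. The formula has a distinct variable $z_x$ for each vertex $x$ of the system,
and the following hold.
\begin{itemize}
\item[(a)] For every $s\in[t]$, some satisfying assignment makes $z_x$ true for all $x\in V(\cM_s)$.
\item[(b)] If an assignment violates $\ell$ clauses, then for some $s\in[t]$, at most $C_1\ell$ vertices
$x\notin V(\cM_s)$ have $z_x$ true.
\end{itemize}
\end{lemma}

\begin{proof}
Take an $(N_1,t_1,h_1)$-system $\cM'_1,\dots,\cM'_{t_1}$ from Theorem \ref{thm:rs}, and call it the base
system. Let $\cY\subsetneq\{0,1\}^{rN_1}$ consist of the indicator vectors of the sets $V(\cM'_s)$. Let
$\Psi$ be the formula given by Theorem \ref{thm:tester} for $\cY$. We have $t_1\le N_1^r$ and
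$r\le N_1^r$. So, with $m=(2r+1)a_0$, the formula $\Psi$ has at most $N_1^m=N$ clauses.

\medskip\noindent\emph{The system.}
Let part $i$ be the $m$th Cartesian power of part $i$ of the base system. An $m$-tuple of base edges
defines an edge, whose vertex in part $i$ lists their $m$ vertices in part $i$. For
$s=(s_1,\dots,s_m)\in[t_1]^m$, let
\[
\cM_s=\cM'_{s_1}\times\dots\times\cM'_{s_m}.
\]
This is a matching with $h=h_1^m$ edges. It covers a vertex $x=(x_1,\dots,x_m)$ exactly when
$x_j\in V(\cM'_{s_j})$ for every $j$. If an edge of $\cM_s$ lies in $V(\cM_{s'})$, then its $j$th base edge
lies in $V(\cM'_{s'_j})$ for every $j$, and so $s=s'$. We thus have an $(N,t,h)$-system with $t=t_1^m$, and
\eqref{eq:th} holds when $C_1\ge mC_0$.

\medskip\noindent\emph{A first formula.}
Take $m$ copies of $\Psi$ on disjoint sets of variables, and let $\bm y^{(j)}$ be the input variables of
copy $j$. In each copy, repeat all clauses equally often, so that the copy has between $N$ and $2N$
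clauses. For every vertex $x$ and every $j\in[m]$, add the \emph{link} clause
$\neg z_x\vee y^{(j)}_{x_j}$. The resulting formula $\Phi'$ has at most $(2+r)mN$ clauses of bounded
width. It satisfies (a): take $\bm y^{(j)}$ to be the indicator of $V(\cM'_{s_j})$, extend it to satisfy
copy $j$, and make $z_x$ true exactly for $x\in V(\cM_s)$.

For (b), suppose that an assignment violates $\ell_0$ link clauses and $\ell_j$ clauses of copy $j$. Choose
$s_j$ so that the indicator of $V(\cM'_{s_j})$ is nearest to $\bm y^{(j)}$, and let $\delta_j$ be the
distance between them. Theorem \ref{thm:tester}(b) gives $\ell_j\ge\kappa N\delta_j/(rN_1)$.

Let $s=(s_1,\dots,s_m)$, and suppose that $z_x$ is true and $x\notin V(\cM_s)$. Then
$x_j\notin V(\cM'_{s_j})$ for some $j$. Either the link clause for $(x,j)$ is violated, or $x_j$ is one of
the $\delta_j$ positions of disagreement. A base vertex is the $j$th coordinate of $N/N_1$ vertices. So the
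number of such $x$ is at most
\begin{equation}\label{eq:sound}
\ell_0+\sum_{j=1}^m\delta_j\frac N{N_1}\le\frac r\kappa\sum_{j=0}^m\ell_j .
\end{equation}

\medskip\noindent\emph{Bounding the occurrences.}
We use the expander replacement of Papadimitriou and Yannakakis \cite{PY91}. Replace each occurrence of a
variable in $\Phi'$ by a new variable, called a clone. Join the clones of each variable by a multigraph from
Theorem \ref{thm:expander}, with loops removed. For every edge $\{z,z'\}$ of it, add the clauses
$\neg z\vee z'$ and $z\vee\neg z'$. Designate one clone of each $z_x$ as the new $z_x$. The resulting formula
$\Phi$ has $O(N)$ variables and clauses, with a constant that depends only on $r$. Each variable occurs at
most $2d_0+1$ times, and (a) still holds.

Suppose that an assignment violates $\ell$ clauses of $\Phi$. Give each variable of $\Phi'$ the majority
value of its clones, breaking ties arbitrarily. By expansion, at most $\ell/\alpha$ clones in total disagree
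with their majority. Each clone appears in one clause inherited from $\Phi'$, so the majority assignment
violates at most $\ell+\ell/\alpha$ clauses of $\Phi'$. Apply \eqref{eq:sound} to it, and allow for at most
$\ell/\alpha$ designated clones that disagree with it. This gives (b) for any
$C_1\ge(r/\kappa)(1+1/\alpha)+1/\alpha$.
\end{proof}

\subsection{Ports, flows and rates}\label{ssec:flows}

Take a system and a formula from Lemma \ref{lem:testable}. We create four kinds of flows. The first two are
the control flows. They are adapted from the gadgets in the NP-completeness proof for three-dimensional
matching \cite{GJ79}.

\begin{enumerate}
\item \emph{Ring flows.} Each variable of $\Phi$ has its own \emph{ring ports} $p_j$ and \emph{tips}
$p'_j$, indexed by $j\in\ZZ/6b\ZZ$. The port $p_j$ is an input if $j\equiv0\pmod3$, and the tip $p'_j$ is an
input if $j\equiv1\pmod3$. All the others are outputs. For each $j$, the set
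\[
g_j=\{p_j,\ p_{j+1},\ p'_j\}
\]
has one input and two outputs, and we make it a flow. Serving all $g_j$ with $j$ even represents the value
\emph{true}, and leaves the odd tips free. Serving all $g_j$ with $j$ odd represents \emph{false}, and leaves
the even tips free.

\item \emph{Clause flows.} Each clause has its own output, called its \emph{clause port}. For each literal of
the clause, there is a flow to the clause port from an input tip $p'_j$ of the literal's variable. We take
$j\equiv1\pmod6$ for a positive literal, and $j\equiv4\pmod6$ for a negative one. Different occurrences use
different tips. This is possible because each residue class modulo $6$ contains $b$ tips.

\item \emph{Payload flows.} Identify each vertex $x$ of the system with an odd tip $p'_j$ of the variable
$z_x$ that no clause flow uses. Take $j\equiv1\pmod6$ if $x$ is in the first part, and $j\equiv3\pmod6$
otherwise. Such a tip exists because $z_x$ occurs fewer than $b$ times. Every edge of the system now consists
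of one input and $F$ outputs, and we make it a flow. Let $\cP=\cM_1\cup\dots\cup\cM_t$ be the set of these
flows.

\item \emph{Filler flows.} Each input tip has one more flow, to a new output that nothing else uses. These
flows will bring the load of every input tip up to $\rho$, which leaves little capacity for splitting.
\end{enumerate}

The ring ports and the clause ports are called \emph{critical}. No flow contains more than two critical
ports. The construction uses at most $C_2N$ ports in total, for a constant $C_2$. We assume that $n\ge C_2N$,
and place it in an $n\times n$ switch whose other ports carry no traffic.

For each $s\in[t]$, take an assignment from Lemma \ref{lem:testable}(a), and form a set of flows as follows.
Take the ring flows that represent the assignment. For each clause, take the clause flow of one true literal.
Take all payload flows of $\cM_s$. Finally, take the filler flow of every input tip that is still unused. The
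chosen clause and payload flows use distinct tips, all of which the rings leave free. So this set is a
schedule. Let $\bsig^s\in\cS$ be its indicator vector, and define
\begin{equation}\label{eq:rates}
\blam=\frac\rho t\sum_{s=1}^t\bsig^s .
\end{equation}

\begin{lemma}\label{lem:load}
The vector $\blam$ has load $\rho$. Every critical port, and every input of the construction, has total
arrival rate $\rho$. Every payload flow has rate $\rho/t$.
\end{lemma}

\begin{proof}
Each $\bsig^s$ uses every critical port and every input of the construction, and uses no port twice. Each
payload flow belongs to exactly one $\bsig^s$.
\end{proof}

\section{Traffic Analysis}\label{sec:analysis}

We prove the lower bound for the rates \eqref{eq:rates} in three steps.
\begin{itemize}
\item[(i)] A schedule that covers most critical ports has few payload flows outside some single matching
(Lemma \ref{lem:rigid}).
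\item[(ii)] If the backlog is small compared with the time horizon, then the payload departures in an average
slot differ from a single matching in $O(\veps n)$ flows (Lemma \ref{lem:sync}).
\item[(iii)] Departures that are synchronized in this way force long queues (Proposition \ref{prop:queue}).
\end{itemize}

\subsection{Rigidity of nearly full schedules}

\begin{lemma}\label{lem:rigid}
Let $\cW$ be a schedule made of flows of the construction, and suppose that it leaves $I$ critical ports
uncovered. Then there is an $s\in[t]$ with $|(\cW\cap\cP)\setminus\cM_s|\le bC_1I$.
\end{lemma}

\begin{proof}
Call a variable \emph{intact} if $\cW$ covers all its ring ports. Only the ring flows of the variable use
these ports, and they form an even cycle on them. So for an intact variable, $\cW$ contains either exactly
the even ring flows or exactly the odd ones. Give the variable the corresponding value. Give every variable
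that is not intact the value true.

Consider a clause whose port is covered and whose variables are all intact. The schedule $\cW$ contains one
of its clause flows. The tip of that flow is then not used by a ring flow of $\cW$, so the corresponding
literal is true. Hence every violated clause has an uncovered port or a variable that is not intact. It
follows that at most $bI$ clauses are violated. By Lemma \ref{lem:testable}(b), there is an $s$ such that at
most $bC_1I$ vertices $x\notin V(\cM_s)$ have $z_x$ true.

If $z_x$ is false, then it is intact, and its odd tips are taken by ring flows. So $z_x$ is true for every
vertex $x$ of a payload flow in $\cW$. By Definition \ref{def:system}, each payload flow outside $\cM_s$ has a
vertex outside $V(\cM_s)$. These vertices are distinct for distinct flows of $\cW$, and the lemma follows.
\end{proof}

\subsection{Synchronization of departures}

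Fix any policy. Let $\cW(\tau)$ be the schedule formed by the flows that serve a packet whole in slot $\tau$.
Let $I(\tau)$ be the number of critical ports that it leaves uncovered, and let $s(\tau)$ be the smallest index
that satisfies Lemma \ref{lem:rigid} for it. For $e\in\cP$, define the \emph{error}
\[
Y_e(\tau)=\big|S_e(\tau)-\bm 1\{e\in\cM_{s(\tau)}\}\big| .
\]

\begin{lemma}\label{lem:sync}
Let $C_3=14bC_1+6$. If $\EE|\bQ(T+1)|\le\veps nT$, then
\[
\EE\sum_{\tau=1}^T\sum_{e\in\cP}Y_e(\tau)\le C_3\veps nT .
\]
\end{lemma}

\begin{proof}
Let $G$ be the number of packets that arrive in slots $1,\dots,T$. Of these, $R=|\bQ(T+1)|$ are still present
after slot $T$. Let $X$ be the number that have departed and were split. The other $G-R-X$ were served whole.

Let $n'\le n$ be the number of inputs of the construction. Counting transmissions gives
$(G-R-X)+2X\le n'T$. By Lemma \ref{lem:load}, $\EE[G]=\rho n'T$. Therefore
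\begin{equation}\label{eq:split}
\EE[X]\le\veps n'T+\EE[R]\le2\veps nT,\qquad\EE[X+R]\le3\veps nT .
\end{equation}

There are at most $n$ critical ports, and each has arrival rate $\rho$. A packet that is served whole covers
each of its critical ports for one slot. Each of the other $X+R$ packets has at most two critical ports. Hence
\begin{equation}\label{eq:idle}
\EE\sum_{\tau=1}^TI(\tau)\le\veps nT+2\,\EE[X+R]\le7\veps nT .
\end{equation}
Similarly, the payload has total arrival rate $\rho h$, and $h\le n$. Hence
\begin{equation}\label{eq:payload}
\EE\sum_{\tau=1}^T\big(h-|\cW(\tau)\cap\cP|\big)\le\veps hT+\EE[X+R]\le4\veps nT .
\end{equation}

The symmetric difference of $\cW(\tau)\cap\cP$ and $\cM_{s(\tau)}$ has size
\[
2\,\big|(\cW(\tau)\cap\cP)\setminus\cM_{s(\tau)}\big|+h-|\cW(\tau)\cap\cP| .
\]
By Lemma \ref{lem:rigid}, \eqref{eq:idle} and \eqref{eq:payload}, the expected sum of these sizes over
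$\tau\le T$ is at most $(14bC_1+4)\veps nT$. Finally, $S_e(\tau)$ differs from $\bm1\{e\in\cW(\tau)\}$ only
when a split packet departs. By \eqref{eq:split}, this adds at most $2\veps nT$ to the expected total error.
\end{proof}

\subsection{Queue size analysis}

\begin{proposition}\label{prop:queue}
Suppose that $t\ge2$, $h\ge2$ and $\veps\le h/(24C_3n)$. Then, under the rates \eqref{eq:rates}, every policy
satisfies
\[
\liminf_{T\to\infty}\bar q(T)\ge\frac{t\,h^2}{4608\,C_3\,\veps n}.
\]
\end{proposition}

\begin{proof}
Let $q$ be the lower limit, which we may assume to be finite. Choose $T_j\to\infty$ with $\bar q(T_j)\to q$.
For each $j$, some integer $T+1\in(T_j/2,T_j]$ has $\EE|\bQ(T+1)|\le2\bar q(T_j)$. We let $T\to\infty$ along
these values. The hypothesis of Lemma \ref{lem:sync} then holds eventually, and
\begin{equation}\label{eq:horizon}
\limsup\frac1T\sum_{\tau=1}^{T+1}\EE|\bQ(\tau)|\le2q .
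\end{equation}

Set
\[
\theta=\Big\lfloor\frac h{24C_3\veps n}\Big\rfloor\ge1,\qquad\ell=\theta^2t .
\]
Within each $\cM_s$, form $\lfloor h/2\rfloor$ disjoint pairs of flows. This gives at least $th/3$ pairs in
total. The two flows $e,e'$ of a pair belong to the same matching, so
$|S_e(\tau)-S_{e'}(\tau)|\le Y_e(\tau)+Y_{e'}(\tau)$ in every slot. By \eqref{eq:dyn}, on every sample path,
\begin{align}
\Big|\sum_{i=\tau}^{\tau+\ell-1}\big(A_e(i)-A_{e'}(i)\big)\Big|
\le{}&Q_e(\tau)+Q_{e'}(\tau)+Q_e(\tau+\ell)+Q_{e'}(\tau+\ell)\nonumber\\
&+\sum_{i=\tau}^{\tau+\ell-1}\big(Y_e(i)+Y_{e'}(i)\big).\label{eq:window}
\end{align}
The left side does not involve the policy. It is the absolute difference of two independent binomial variables
with parameters $\ell$ and $\rho/t$. Our assumptions give $\rho\ge1/2$ and $\rho/t\le1/2$. By Lemma
\ref{lem:anti}, its expectation is at least $\theta/\sqrt{10}\ge\theta/4$.

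Take expectations in \eqref{eq:window}, and sum over all pairs and over $\tau=1,\dots,T-\ell+1$. Each queue
size is counted at most twice, and each error at most $\ell$ times. Lemma \ref{lem:sync} gives
\[
(T-\ell+1)\,\frac{th\theta}{12}\le2\sum_{\tau=1}^{T+1}\EE|\bQ(\tau)|+\ell\,C_3\veps nT .
\]
Divide by $T$ and use \eqref{eq:horizon}. By the choice of $\theta$,
\[
4q\ \ge\ \frac{th\theta}{12}-C_3\veps n\,\theta^2t\ \ge\ \frac{th\theta}{24}.
\]
The proposition follows because $\theta\ge h/(48C_3\veps n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition \ref{prop:upper}(a). For the lower bound, we may assume that $L$ exceeds any
given constant that depends only on $F$. The definition of $L$ gives
\begin{equation}\label{eq:L}
\veps\le e^{-L},\qquad e^L\le n^{1/L}.
\end{equation}

Let $N_1=\lfloor(n/C_2)^{1/m}\rfloor\ge2$ and $N=N_1^m$. Then $n/(2^mC_2)\le N\le n/C_2$, so the construction
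of Section \ref{ssec:flows} fits in the switch. By \eqref{eq:th}, there is a constant $C_4$ such that, for
every integer $B\ge2$, it can be carried out with
\[
h\ge B^{-C_4}n,\qquad t\ge B^{-C_4}n^{F-C_4/\log B}.
\]
Choose $B=\lfloor e^{L/(2C_4)}\rfloor$. For large $L$, we have $B\ge2$ and $\log B\ge L/(4C_4)$. Thus
\[
h\ge e^{-L/2}n,\qquad t\ge e^{-L/2}n^{F-4C_4^2/L}.
\]
By \eqref{eq:L}, for large $L$ we have $t\ge2$, $h\ge2$ and $\veps\le e^{-L}\le h/(24C_3n)$. The rates
\eqref{eq:rates} have load $\rho$ by Lemma \ref{lem:load}. By Proposition \ref{prop:queue}, every policy
satisfies
\[
\liminf_{T\to\infty}\bar q(T)\ \ge\ \frac{e^{-3L/2}\,n^{F+1-4C_4^2/L}}{4608\,C_3\,\veps}
\ \ge\ \frac{e^{-2L}\,n^{F+1-4C_4^2/L}}{\veps}\ \ge\ \frac{n^{F+1-(4C_4^2+2)/L}}{1-\rho}.
\]
The second inequality holds for large $L$, and the third uses \eqref{eq:L}. This proves \eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

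For every fixed fanout $F\ge2$, we have determined the worst-case optimal queue size of a large, heavily
loaded switch up to a factor $n^{o(1)}$. Within that factor, observing the queues, splitting packets and
knowing the future do not improve on random scheduling in the worst case. The near-linear scalings known for
$F=1$ therefore depend on the structure of bipartite matchings. They do not follow from the small number of
ports, or from the small number of ports that each packet needs.

The case $F=2$ without splitting is a single-hop switched network in which every job needs at most three
resources. It is also an interference network in which no link has four pairwise compatible neighbors. In
both of these classes, Corollary \ref{cor:main}(a) rules out any delay bound that holds at all loads and is a
function of the load times a subpolynomial function of the network size.

Three questions remain. The first is the critical load below which a total queue size of $O(n)$ is always
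achievable. Our results place it in $[1/(F+1),1)$. The second is the exact exponent of $n$ at a fixed load
near $1$, which we locate only between $F+1-C/\log(1/(1-\rho))$ and $F+1$. The third is whether Theorem
\ref{thm:rs} holds for $r=2$. Lemma \ref{lem:share} fails for two variables, so that case needs a different
idea.

\end{document}
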